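# Query Complexity of Newton-type Methods for Lipschitz-like Generalized Equations in Hilbert Spaces under $(n,\alpha)$-point-based Approximation

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $X$ be a real Hilbert space, $Y$ a Banach space and $F:X\rightrightarrows Y$ a known mapping with closed graph. Let $f$ be $\ell$-Lipschitz and admit an $(n,\alpha)$-point-based approximation with constant $L$. We solve $0\in f(x)+F(x)$ from a pair $y_0\in f(x_0)+F(x_0)$, assuming that $(f+F)^{-1}$ is Lipschitz-like with constant $M$ on balls of radii proportional to $\|y_0\|$. Put $h=M\|y_0\|(ML)^{1/\alpha}$ and let $\kappa\ge\max\{1,\ell M\}$. For large $h$, damping reaches the region of superlinear convergence after $O(h)$ evaluations of the approximation. We give a method that needs only $O(he^{-c\sqrt{\ln h}/\kappa})$ evaluations. We then prove that this rate is optimal up to the absolute constant in the exponent. If $\kappa$ exceeds an absolute constant and $h$ is large, every randomized method needs $he^{-C\sqrt{\ln h}/\kappa}$ evaluations just to halve the residual of some problem of sufficiently high dimension. The lower bound holds for smooth $f$ with a nonconvex polyhedral $F$, and also for a single nonsmooth equation. The cost of solving subproblems is not counted.

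## 1. Introduction

Equations, inequality systems and variational inequalities are all instances of Robinson's generalized equation [1]

$$0\in f(x)+F(x), \tag{1}$$

in which $f$ is single-valued and $F$ is set-valued. For nonsmooth $f$, Robinson [2] replaced the linearization at $u$ by a point-based approximation $A(u,\cdot)$. Dontchev [3] analyzed the resulting iteration for (1) under the Lipschitz-like (Aubin) property. Geoffroy and Piétrus [4] introduced approximations of order $n+\alpha$.

Under the Lipschitz-like property, neither the solution nor the Newton step need be unique. Rashid et al. [5] and Rashid [6] therefore select a step whose norm is minimal up to a factor $\eta>1$. Khaton and Rashid [7] studied this *extended Newton-type method* for $(n,\alpha)$-point-based approximations. Their semilocal theorem requires a small initial residual.

We ask how many evaluations of the approximation are needed when the initial residual is large. The relevant parameter is the number $h$ in (2) below, which is the Kantorovich number $M^2L\|y_0\|$ when $\alpha=1$. Ralph [8] developed damping for point-based approximations. For smooth equations with uniformly surjective derivative, Nesterov [9] and Polyak and Tremba [10] showed that $O(h)$ steps precede quadratic convergence. Yudin and Gasnikov [11] recently gave lower bounds for methods of Gauss–Newton type, including one for the global phase of a solvable smooth system.

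Here we fix a bound $\kappa$ on the condition number $\ell M$, let $h$ grow, and allow arbitrary methods. In Hilbert spaces, and for $\kappa$ above an absolute constant, the dimension-independent worst-case number of evaluations turns out to be

$$h\,\exp\!\Big(-\Theta\big(\sqrt{\ln h}\,/\kappa\big)\Big).$$

Thus the linear bound can be improved by more than any power of $\ln h$, without uniqueness, convexity or monotonicity. No method improves it by a power of $h$.

Several ingredients come from earlier work. Secant prediction is classical in continuation [12]. Our upper bound uses the principle that a Lipschitz path in Hilbert space cannot bend at every scale. This principle underlies the results of Bourgain [13] and Matoušek [14] on trees, and of Bates et al. [15] on Lipschitz quotients. Our lower bound uses a tree embedding of Bourgain's type and hides coordinates by thresholds, as Carmon et al. [16] do. Its main new ingredient is Lemma 5, which removes the distortion of the tree embedding from the condition number.

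Section 2 contains the definitions and assumptions. Section 3 presents the method and its convergence theorem, and Section 4 applies it to smooth functions and normal maps. Section 5 constructs the worst-case example.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $Y$ is a real Banach space, $\Omega\subseteq X$ is open and convex, $n\ge1$ is an integer and $0<\alpha\le1$. Closed balls are written $\mathbb B_r(x)$, and $a_+=\max\{a,0\}$.

**Definition 1.** A mapping $\Gamma:Y\rightrightarrows X$ is *Lipschitz-like on $V$ relative to $U$ with constant $M$* if $\operatorname{dist}(x,\Gamma(y_2))\le M\|y_1-y_2\|$ whenever $y_1,y_2\in V$ and $x\in\Gamma(y_1)\cap U$.

**Definition 2** ([4, 7]). A function $A:\Omega\times\Omega\to Y$ is an *$(n,\alpha)$-point-based approximation* ($(n,\alpha)$-PBA) of $f:\Omega\to Y$ with constant $L$ if, for all $u,v\in\Omega$,

(a) $\|f(v)-A(u,v)\|\le (L/\pi_{n,\alpha})\|u-v\|^{n+\alpha}$, where $\pi_{n,\alpha}=\prod_{i=1}^n(\alpha+i)$;

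(b) $A(u,\cdot)-A(v,\cdot)$ is Lipschitz on $\Omega$ with constant $L\|u-v\|^\alpha$.

Fix $y_0\in f(x_0)+F(x_0)$ and constants $L,M>0$, $\kappa\ge1$. Put

$$h=M\|y_0\|(ML)^{1/\alpha},\qquad R=17M\|y_0\|. \tag{2}$$

We suppose that $h\ge1$ and $\mathbb B_R(x_0)\subseteq\Omega$, and we use the following assumptions.

(i) $F$ has closed graph.

(ii) $A$ is an $(n,\alpha)$-PBA of $f$ on $\Omega$ with constant $L$.

(iii) $(f+F)^{-1}$ is Lipschitz-like on $\mathbb B_{3\|y_0\|}(y_0)$ relative to $\mathbb B_R(x_0)$ with constant $M$.

(iv) $f$ is Lipschitz on $\Omega$ with constant $\ell=\kappa/M$.

**Definition 3.** A *query* at $u\in\Omega$ returns $A(u,\cdot)$, and hence $f(u)=A(u,u)$. A *method* knows $F,\Omega,x_0,y_0$ and the constants. It chooses its queries adaptively, possibly at random. Its output counts as a query, and all other computation is free.

**Lemma 1.** *If (ii) holds and $\mathbb B_\delta(x)\subseteq\Omega$, then $e=f-A(x,\cdot)$ vanishes at $x$ and is Lipschitz on $\mathbb B_\delta(x)$ with constant $L\delta^\alpha$.*

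*Proof.* Property (a) gives $A(v,v)=f(v)$ for every $v$. For $v,v'\in\mathbb B_\delta(x)$ we therefore have

$$e(v')-e(v)=[f(v')-A(v,v')]+[A(v,v')-A(x,v')]-[A(v,v)-A(x,v)].$$

Its norm is at most $L\|v-v'\|^{n+\alpha}+L\delta^\alpha\|v-v'\|$. Apply this estimate on finer and finer subdivisions of the segment $[v,v']$. ∎

## 3. Convergence Analysis

Assume (i)–(iv), and set

$$\delta=(16ML)^{-1/\alpha},\qquad r=\frac{\delta}{8M},\qquad t_0=\Big\lceil\frac{\|y_0\|}{r}\Big\rceil .$$

Then $\|y_0\|/r=8\cdot16^{1/\alpha}h\ge128$. For an integer $1\le t\le t_0$, a pair $(x,y)$ has *level $t$* if $y\in f(x)+F(x)$ and $\|y\|\le tr$.

The method uses two operations. The first is a **Newton step** from $(x,y)$. Put $y'=(1-2r/\|y\|)_+\,y$, with $y'=0$ if $y=0$, and let

$$\mathscr M=\{d:\ x+d\in\Omega,\ y'\in A(x,x+d)+F(x+d)\}.$$

Choose $d\in\mathscr M$ with $\|d\|\le2\operatorname{dist}(0,\mathscr M)$, and return

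$$x^+=x+d,\qquad y^+=y'+f(x^+)-A(x,x^+).$$

This costs one new query, at $x^+$. If $\|y\|\le2r$, it is a step of the extended Newton-type method of [7] with $\eta=2$.

**Lemma 2.** *Let $(x,y)$ have level $t$, and let $x\in\mathbb B_{R-\delta}(x_0)$. Then the Newton step is well defined, $y^+\in f(x^+)+F(x^+)$, and*

$$\|d\|\le4M\|y-y'\|\le\delta,\qquad \|y^+-y'\|\le\tfrac14\|y-y'\|. \tag{3}$$

*In particular, if $t\ge2$, then $(x^+,y^+)$ has level $t-1$.*

*Proof.* We use the Lyusternik–Graves iteration [17]. By Lemma 1, $e=f-A(x,\cdot)$ has Lipschitz constant $1/(16M)$ on $\mathbb B_\delta(x)$. Start with $v_0=x$ and $w_0=y$. Put $w_{i+1}=y'+e(v_i)$, and use (iii) to choose

$$v_{i+1}\in(f+F)^{-1}(w_{i+1}),\qquad \|v_{i+1}-v_i\|\le\tfrac32M\|w_{i+1}-w_i\|.$$

Successive increments contract by the factor $3/32$. Inductively,

$$\|v_i-x\|\le2M\|y-y'\|\le\delta/2,\qquad \|w_i\|\le\|y_0\|+2r,$$

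so (iii) remains applicable. By (i) and continuity, the limit $v$ satisfies $y'+e(v)\in f(v)+F(v)$. Thus $v-x\in\mathscr M$ and $\operatorname{dist}(0,\mathscr M)\le2M\|y-y'\|$.

If this distance is zero, then $0\in\mathscr M$ by (i). An admissible $d$ therefore always exists, and it satisfies the first estimate in (3). The second follows from $y^+-y'=e(x+d)$. Finally, if $t\ge2$, then $\|y^+\|\le(t-2)r+r/2$. ∎

The second operation is a **trial** at $z\in\Omega$, with target $t$ and radius $\varepsilon\ge0$. Query $z$ and consider

$$\mathscr N=\{d:\ \|f(z)+w\|\le tr+\ell\|d\|\ \text{ for some }w\in F(z+d)\}.$$

The trial either succeeds, giving such $d,w$ with $\|d\|\le\varepsilon$, or fails. It may fail only if $\mathscr N$ has no element of norm at most $\varepsilon/2$. A trial costs at most two queries. If $\mathbb B_\varepsilon(z)\subseteq\Omega$, assumption (iv) gives the following facts.

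(T1) On success, the point $\hat y=f(z+d)+w$ belongs to $(f+F)(z+d)$, and $\|\hat y\|\le tr+2\ell\varepsilon$.

(T2) On failure, every pair $(x'',y'')$ of level $t$ satisfies $\|x''-z\|>\varepsilon/2$, because $x''-z\in\mathscr N$.

Fix an integer $G\ge1$ and put

$$\beta=(258\kappa)^{-2},\qquad m=\lceil21G/\beta\rceil,\qquad V_i=\delta(1+i/G),\qquad \mu_i=2^{(i-1)m}.$$

For $1\le i\le G$ and $0\le j\le m$, the following procedure lowers the level by $\lambda=2^j\mu_i$.

**Procedure $P_{i,j}$.** The input is a pair $(x,y)$ of level $t>\lambda$.

*Step 1.* If $j=0$, return the result of a Newton step when $i=1$, and the result of $P_{i-1,m}$ when $i>1$.

*Step 2.* Otherwise apply $P_{i,j-1}$ to obtain $(x_1,y_1)$, and put

$$z=2x_1-x,\qquad s_1=1-\frac{\|z-x\|^2}{\lambda^2V_i^2},\qquad \nu=\lfloor2^{j-2}s_1\rfloor,\qquad \varepsilon=\frac{\nu\mu_i\delta}{16\kappa}.$$

*Step 3.* Make a trial at $z$ with target $t-\lambda$ and radius $\varepsilon$.

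*Step 4.* On success, apply $P_{i,0}$ successively $\nu$ times, starting from $(z+d,\hat y)$, and return the result.

*Step 5.* On failure, apply $P_{i,j-1}$ to $(x_1,y_1)$ and return the result.

**Lemma 3.** *Suppose that $\mathbb B_{\lambda V_i}(x)\subseteq\mathbb B_{R-\delta}(x_0)$. Then $P_{i,j}$ is well defined, all its points lie in $\mathbb B_{\lambda V_i}(x)$, and its output has level $t-\lambda$. When $j=0$, its displacement is at most $\lambda V_{i-1}$.*

*Proof.* Use lexicographic induction on $(i,j)$. The case $j=0$ follows from Lemma 2 or from the statement for $P_{i-1,m}$.

Let $j\ge1$. By induction, $0\le s_1\le1$. Since $\|z-x\|\le\lambda V_i(1-s_1/2)$ and $\nu\mu_i\le s_1\lambda/4$, we have

$$\|z-x\|+\varepsilon+\nu\mu_iV_i\le\lambda V_i .$$

Hence the trial and Step 4 stay in the required ball. Since $2\ell\varepsilon=\nu\mu_ir$, fact (T1) shows that a successful trial gives level $t-\lambda+\nu\mu_i$. Step 4 reduces this to $t-\lambda$. In the case of failure, apply the induction hypothesis a second time. ∎

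**Lemma 4.** *Under the hypothesis of Lemma 3, a run of $P_{i,m}$ calls $P_{i,0}$ at most $\frac78\,2^m$ times.*

*Proof.* For a run of $P_{i,j}$, let $v$ be its displacement divided by $\lambda V_i$, and put $s=1-\|v\|^2\in[0,1]$. Let $2^j\tau$ be its number of calls of $P_{i,0}$. Inductively $\tau\le1$. Define

$$\chi_0(\tau)=\frac2G\Big(\tau-\frac34\Big)_+,\qquad \chi_j=\chi_{j-1}+\beta\big(\chi_{j-1}-2^{2-j}\big)_+^2 .$$

Each $\chi_j$ is convex and nondecreasing, and vanishes for $\tau\le3/4$. We claim that

$$s\ge\chi_j(\tau). \tag{4}$$

For $j=0$ we have $\tau=1$ and $s\ge1-V_{i-1}/V_i\ge1/(2G)$, so (4) holds. If $j\ge1$ and the trial succeeds, then $\tau\le\frac12+\frac14$, and (4) is immediate.

Suppose that the trial fails. Use subscripts $1,2$ for the two runs of $P_{i,j-1}$; this agrees with the definition of $s_1$ in Step 2. Put $b=\|v_2-v_1\|$ and $\bar s=(s_1+s_2)/2$. The output differs from $z$ by $\lambda V_i(v_2-v_1)/2$. By (T2) and $V_i\le2\delta$,

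$$b\ge\frac{\varepsilon}{\lambda V_i}\ge\frac{s_1/4-2^{-j}}{32\kappa}.$$

Also $s_2\le s_1+2b$, so $\bar s\le129\kappa b+2^{2-j}$. Since $v=(v_1+v_2)/2$, the parallelogram identity gives

$$s=\bar s+\frac{b^2}{4}\ge\bar s+\beta\big(\bar s-2^{2-j}\big)_+^2 .$$

Moreover $\tau=(\tau_1+\tau_2)/2$, so induction and convexity give $\bar s\ge\chi_{j-1}(\tau)$. This proves (4).

Let $a_j=\chi_j(7/8)$. This sequence is nondecreasing, with $a_0=1/(4G)$. Suppose that $a_m\le1$. For $j\le m$ with $2^j\ge32G$, we have $a_j\ge a_{j-1}+\beta a_{j-1}^2/4$, and hence

$$1/a_j\le1/a_{j-1}-\beta/5 .$$

There are at least $20G/\beta$ such indices, which forces $1/a_m\le0$. This is impossible, so $a_m>1$. Now (4) and $s\le1$ give $\tau<7/8$. ∎

**Algorithm 1** (extended Newton-type method with extrapolation).

*Step 1.* Put $G=\lfloor\sqrt{\log_2t_0}/(1800\kappa)\rfloor$. Start from $(x_0,y_0)$ with $t=t_0$.

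*Step 2.* If $G\ge1$, then while $t>2^{Gm}$, apply $P_{G,m}$ and subtract $2^{Gm}$ from $t$.

*Step 3.* While $t>1$, take a Newton step and subtract $1$ from $t$.

*Step 4.* Continue with Newton steps, which are now undamped.

**Theorem 1.** *Assume (i)–(iv), with $h\ge1$. For every admissible choice of steps and trials, Algorithm 1 is well defined. Steps 1–3 produce a pair with $\|y\|\le r$ using at most*

$$C_\alpha\,h\exp\big(-c\sqrt{\ln h}/\kappa\big) \tag{5}$$

*queries, where $c=1/12000$ and $C_\alpha$ depends only on $\alpha$. The iterates of Step 4 converge to a solution $x^*$ of (1), and at each of these steps*

$$\|x-x^*\|\le6M\|y\|,\qquad \|y^+\|\le\min\Big\{\frac{\|y\|}4,\ \frac{L}{\pi_{n,\alpha}}\big(4M\|y\|\big)^{n+\alpha}\Big\}. \tag{6}$$

*Proof.* By Lemmas 2 and 3, all points of Steps 2 and 3 lie within $2\delta(t_0-1)\le16M\|y_0\|$ of $x_0$. As $\delta\le M\|y_0\|/16$, both lemmas apply throughout.

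Let $T_i$ be the largest number of queries made by $P_{i,m}$, and put $T_0=1$. Outside its calls of $P_{i,0}$, this procedure makes at most $2^m$ trials. Lemma 4 therefore gives

$$T_i\le2^m\big(\tfrac78T_{i-1}+2\big).$$

It follows that

$$(8/7)^G\,2^{-Gm}T_G\le1+2\sum_{i\ge1}(8/7)^i\,2^{-(i-1)m}\le4 .$$

Our choice of $G$ gives $Gm\le22G^2/\beta\le\frac12\log_2t_0$. Steps 1–3 thus use at most $1+4(7/8)^Gt_0+\sqrt{t_0}$ queries, and this is also true if $G=0$. Substituting $G$ and $t_0$ yields (5).

In Step 4 we have $y'=0$. By (3), $\|d\|\le4M\|y\|$ and $\|y^+\|\le\|y\|/4$. The total remaining displacement is at most $\frac{16}3M\|y\|<\delta$, so Lemma 2 continues to apply. The iterates converge, and their limit solves (1) by (i). The last estimate in (6) is Definition 2(a). ∎

## 4. Application of $(n,\alpha)$-point-based Approximation

### 4.1. Smooth functions

Let $f:\mathbb R^d\to\mathbb R^{d'}$, $d'\le d$, have an $L$-Lipschitz Jacobian whose $d'$ singular values lie in $[1/M,\kappa/M]$ everywhere. Take $F=\{0\}$. The linearization is a $(1,1)$-PBA, and (iii) follows from [10, Theorem 1]. A Newton step can be computed with the pseudoinverse, and a trial is decided by the single value $f(z)$.

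With $h=M^2L\|f(x_0)\|$, the bound of [10, Theorem 3] is about $2h$ damped steps. Under the additional upper bound on the singular values, Theorem 1 replaces it by (5).

### 4.2. Normal maps

Let $\Pi$ be the metric projector onto a nonempty closed convex set $\mathscr C\subseteq X$. Suppose that $f:\mathscr C\to X$ is $\ell$-Lipschitz and has an $(n,\alpha)$-PBA $A$ on $\mathscr C$.

Both $\Pi$ and $I-\Pi$ are nonexpansive. Hence the normal map $f_{\mathscr C}(x)=f(\Pi x)+x-\Pi x$ is $(\ell+1)$-Lipschitz. As in [2, 7], it has the $(n,\alpha)$-PBA $A(\Pi u,\Pi v)+v-\Pi v$, with the same constant as $A$. Whenever $f_{\mathscr C}^{-1}$ satisfies (iii), Theorem 1 applies with $\kappa=\max\{1,(\ell+1)M\}$.

## 5. A Worst-Case Example

We construct a known tree in Euclidean space and a hidden smooth function that increases at a fixed rate along some branch from every point.

### 5.1. A tree and its counters

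Fix integers $k\ge G\ge1$ and $Q\ge2$, and let $D=2^k$. A *vertex* is a word of length at most $D$. Its $t$-th letter consists of a *label* in $\{1,\dots,Q\}$ and *pointers* $p_1,\dots,p_G\in\{1,\dots,t\}$. Write $v\preceq w$ if $v$ is a prefix of $w$. The root is the empty word.

A *key* $\theta$ assigns a label to every vertex of length less than $D$. A child of $w$, and its last letter, are called *keyed* if that letter has label $\theta(w)$.

We read a word from left to right, keeping a count $i$ of keyed letters. For each $\sigma=1,\dots,G$ we also keep a score $\varphi_\sigma$, a ceiling $U_\sigma$ and a position $q_\sigma$. All these numbers start at zero. At the $t$-th letter we do the following.

(R1) If the letter is keyed, increase $i$ by one. Then, for every $\sigma$ with $\varphi_\sigma=U_\sigma$, set $U_\sigma=2^\sigma i$ and $q_\sigma=t$. We call this a *renewal* of $\sigma$.

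(R2) Whether or not the letter is keyed, increase $\varphi_\sigma$ by one for every $\sigma$ with $p_\sigma=q_\sigma$ and $\varphi_\sigma<U_\sigma$.

Put $\varphi(w)=G^{-1}\sum_\sigma\varphi_\sigma(w)$. Then

$$\varphi(w)\le2^Gi(w),\qquad 0\le\varphi(v)-\varphi(w)\le1\quad\text{for each child }v\text{ of }w. \tag{7}$$

If $|w|<D$, its *successor* $w^+$ is the keyed child whose last pointers equal the positions $q_\sigma$ obtained in (R1). For a keyed letter, every score is below its ceiling after (R1). Hence

$$\varphi(w^+)=\varphi(w)+1. \tag{8}$$

For a nonempty $v\preceq w$, let $N_\sigma(v,w)$ count the letters of $w$ whose $\sigma$-th pointer is $|v|$. Put $N_\sigma(v,w)=0$ if $v\not\preceq w$. Let $c_\sigma(v)$ be the increase of $U_\sigma$ at the last letter of $v$, which we call its *allowance*. A renewal occurs only after the previous allowance has been used up, so

$$\varphi_\sigma(w)=\sum_{v}\min\{N_\sigma(v,w),c_\sigma(v)\}. \tag{9}$$

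Attach $1+G+k$ Euclidean coordinates to each nonempty vertex $v$. Define $E(w)$ by making these coordinates zero unless $v\preceq w$, in which case they are:

- $z_v=1$;
- $G^{-1/2}N_\sigma(v,w)$, for $1\le\sigma\le G$;
- for $0\le j<k$, the number $k^{-1/2}\min\{2^j,|w|-|v|+1\}$ if $|v|\equiv1\pmod{2^j}$, and zero otherwise.

The map $E$ does not depend on the key. It sends the root to $0$, and adjacent vertices to points at distance $\sqrt3$.

**Lemma 5.** *For every key and all vertices $w,w'$,*

$$|\varphi(w)-\varphi(w')|\le\Lambda\|E(w)-E(w')\|,\qquad \Lambda=11+88\sqrt k/G .$$

*Proof.* By symmetry it suffices to bound $\varphi(w)-\varphi(w')$. Let $u$ be the longest common prefix, and put

$$\Delta=|w|-|u|,\qquad \rho=\|E(w)-E(w')\|,\qquad B_\sigma=\max_v|N_\sigma(v,w)-N_\sigma(v,w')|.$$

We first note that

$$\frac1G\sum_\sigma B_\sigma\le\rho,\qquad \Delta\le4\sqrt k\,\rho . \tag{10}$$

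The first inequality is Cauchy–Schwarz. For the second, let $\Delta\ge1$ and choose $j$ with $2^{j+1}-1\le\Delta<2^{j+2}-1$. The positions after $u$ contain a complete aligned block of length $2^j>\Delta/4$. One coordinate of the third kind therefore differs by $2^j/\sqrt k$.

Fix $\sigma$. All allowances issued along $u$, except possibly the last, are used up within $u$. By (9), they contribute at most $B_\sigma$ to $\varphi_\sigma(w)-\varphi_\sigma(w')$. Allowances issued on $w'$ after $u$ make a nonpositive contribution.

Let there be $J$ renewals of $\sigma$ on $w$ after $u$. Each contributes at most $B_\sigma$, because its vertex is not a prefix of $w'$. If $J\le1$, the whole difference is at most $2B_\sigma$.

Suppose that $J\ge2$. Let $\nu_1<\dots<\nu_J$ count the keyed letters after $u$, up to and including the respective renewals. The allowances are $c_a=2^\sigma(\nu_a-\nu_{a-1})$ for a suitable $\nu_0\le0$. For $a<J$ they are used up, so $c_a\le B_\sigma$. Writing $m_\sigma=\nu_{J-1}$, we obtain

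$$\varphi_\sigma(w)-\varphi_\sigma(w')\le3B_\sigma+2^\sigma m_\sigma . \tag{11}$$

Call $\sigma$ *exceptional* if $J\ge2$ and $2^\sigma m_\sigma>8B_\sigma$. For every other $\sigma$, the difference is at most $11B_\sigma$.

For exceptional $\sigma$, we have $\nu_a-\nu_{a-1}<m_\sigma/8$ for all $a<J$. In particular, $\nu_{J-2}>7m_\sigma/8$. Let $a$ be the least index with $\nu_a\ge m_\sigma/2$, so that $1\le a\le J-2$. Then

$$c_a+\dots+c_{J-2}=2^\sigma(\nu_{J-2}-\nu_{a-1})>\tfrac38\,2^\sigma m_\sigma .$$

These allowances are used up from renewal $a$ onward and before renewal $J-1$, at most one unit per letter. During that stretch, the number of keyed letters after $u$ lies in $[m_\sigma/2,m_\sigma]$.

For $b\ge0$, let $\Delta_b$ count the positions of $w$ after $u$ at which this number lies in $[2^{b-1},2^{b+1})$. Then $\sum_b\Delta_b\le2\Delta$. Every exceptional $\sigma$ with $2^b\le m_\sigma<2^{b+1}$ satisfies $2^{\sigma+b}\le\frac83\Delta_b$. For fixed $b$, the numbers $2^{\sigma+b}$ are distinct powers of two. The corresponding terms $2^\sigma m_\sigma$ therefore sum to at most $\frac{32}3\Delta_b$. Consequently,

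$$\sum_{\sigma\text{ exceptional}}2^\sigma m_\sigma\le22\Delta .$$

With (11), this gives

$$\varphi(w)-\varphi(w')\le\frac{11}G\sum_\sigma B_\sigma+\frac{22\Delta}G .$$

Now apply (10). ∎

### 5.2. A smooth extension

By Lemma 5, the McShane extension

$$\tilde g(x)=\max_w\{\varphi(w)-\Lambda\|x-E(w)\|\}$$

is $\Lambda$-Lipschitz and satisfies $\tilde g(E(w))=\varphi(w)$. We flatten and mollify it coordinatewise, a device from smooth approximation theory (cf. [18]).

Each coordinate $\iota$ of $E(w)$ is an integer multiple of a weight $a_\iota\in\{1,G^{-1/2},k^{-1/2}\}$. Let $\psi:\mathbb R\to\mathbb R$ be $2$-Lipschitz, with $\psi(t)=j$ whenever $j\in\mathbb Z$ and $|t-j|\le1/4$. Let the $\xi_\iota$ be independent, with density $\omega$ proportional to $\exp(-1/(1-64t^2))$ on $(-1/8,1/8)$. Define

$$g(x)=\mathbb E\,\tilde g\Big(\big(a_\iota\psi(x_\iota/a_\iota+\xi_\iota)\big)_\iota\Big).$$

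**Lemma 6.** *The function $g$ is smooth and $2\Lambda$-Lipschitz, and $g(E(w))=\varphi(w)$. For $j\ge1$ we have $\|\nabla^jg\|\le K_j\Lambda k^{j/2}$, where $K_j$ depends only on $j$.*

*Proof.* Only the derivative bound needs an argument. In the variables $x_\iota/a_\iota$, the function $g$ is the convolution of a $2\Lambda$-Lipschitz function with the product density $\bar\omega$. For a direction $d$,

$$\frac{\partial_d^{\,j}\bar\omega}{\bar\omega}=\sum_{|\gamma|=j}\binom j\gamma d^\gamma\prod_\iota\frac{\omega^{(\gamma_\iota)}}{\omega}(\xi_\iota).$$

For $l\ge1$, the variable $(\omega^{(l)}/\omega)(\xi_\iota)$ has mean zero and finite variance. Terms whose multi-indices have different supports are therefore orthogonal. At most $2^j$ multi-indices share a support, and $\sum_{|\gamma|=j}d^{2\gamma}\le\|d\|^{2j}$. Thus $\|\partial_d^{\,j}\bar\omega\|_{L^1}\le K_j'\|d\|^j$, independently of the dimension.

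Put one derivative on the Lipschitz function and the others on $\bar\omega$. Polarization and $a_\iota\ge k^{-1/2}$ give the assertion. ∎

Add one coordinate $x_*$ and, for each nonempty vertex $v$, one coordinate $s_v$. Denote their unit vectors by $e_*$ and $e_v$. The function $g$ does not depend on the new coordinates. For a child $v$ of $w$, define the edge

$$\gamma_v(t)=(1-t)E(w)+tE(v)+\min\{t,1-t\}(e_*+e_v),\qquad 0\le t\le1 .$$

Its speed is $\sqrt5$. The union $\mathscr T$ of all edges is a finite union of segments and does not depend on the key. For $t\in\mathbb R$, put $g_v(t)=g((1-t)E(w)+tE(v))$, so that $|g_v'|\le4\Lambda$.

Fix a smooth function $\zeta_1$ equal to $1$ on $[0,1]$ and supported in $[-1,2]$. Fix a smooth function $\zeta_2$ with $\zeta_2(0)=1$, supported in $[-1/16,1/16]$. For each successor $v=w^+$, define

$$b_v(x)=\zeta_1(z_v)\,\zeta_1(s_v)\,\zeta_2\Big(\sum_{v'\ne v}(z_{v'}-\mathbf 1_{v'\preceq w})^2\Big)\big[5\Lambda s_v+\varphi(w)+z_v-g_v(z_v)\big],$$

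and set

$$\Phi_\theta(x)=g(x)-5\Lambda x_*+\sum_{v\text{ a successor}}b_v(x).$$

If $\{v:z_v>1/2\}$ is the set of nonempty prefixes of a vertex, denote that vertex by $u(x)$. The support condition on $\zeta_2$ shows that

$$x\in\operatorname{supp}b_v\ \Longrightarrow\ u(x)\text{ exists, and }v=u(x)\text{ or }v=u(x)^+ . \tag{12}$$

**Lemma 7.** *There is an absolute constant $C_1\ge1$ such that the following hold for every key.*

(a) *$\Phi_\theta$ is smooth and $C_1\Lambda$-Lipschitz, and $\Phi_\theta(0)=0$. Its derivatives satisfy the bounds of Lemma 6, with larger constants $K_j$.*

(b) *On the edge from $w$ to any child, $\Phi_\theta\le\varphi(w)+1$.*

(c) *From every point of $\mathscr T$ there is a unit-speed path in $\mathscr T$ along which $\Phi_\theta$ increases at rate at least $1/3$, and which ends at a point of norm at least $\sqrt D$.*

*Proof.* By (12), each point lies in the support of at most two functions $b_v$. On such a support, the bracket and its gradient are $O(\Lambda)$. The cutoff factors have dimension-independent derivative bounds. Together with Lemma 6, this proves the estimates in (a).

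On every edge other than $\gamma_v$, we have $s_v=0$ and $z_v\in\{0,1\}$, so $b_v=0$ by (8). Hence, for a child $v$ of $w$,

$$\Phi_\theta(\gamma_v(t))=\begin{cases}\varphi(w)+t,&v=w^+,\\ g_v(t)-5\Lambda\min\{t,1-t\},&v\ne w^+.\end{cases}$$

In particular $\Phi_\theta(0)=0$. In the second case, the value increases toward the nearer endpoint at rate at least $1$ in $t$. With (7), this proves (b).

For (c), first move to an endpoint in the increasing direction, and then follow successors. The path ends at a vertex of length $D$, whose image has norm at least $\sqrt D$. ∎

### 5.3. The information in a query

Let $S(x)$ consist of the root, the vertices having an attached coordinate with $|x_\iota|\ge a_\iota/8$, and all their prefixes. Only the coordinates of Section 5.1 are considered here. Apart from the root, $S(x)$ has at most $64kD\|x\|^2$ elements.

**Lemma 8.** *Suppose that two keys $\theta,\theta'$ have the same keyed vertices in $S(x)$. Suppose also that they agree at $u(x)$, if this vertex exists and has length less than $D$. Then $\Phi_\theta=\Phi_{\theta'}$ near $x$.*

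*Proof.* Let $S$ be any prefix-closed set in which the two keys have the same keyed vertices. Define a tree automorphism $\Theta$ recursively. It maps the children of $w$ to those of $\Theta w$, preserving pointers and transposing the labels $\theta(w)$ and $\theta'(\Theta w)$. Then $\Theta$ fixes $S$ pointwise, and $\varphi_{\theta'}(\Theta w)=\varphi_\theta(w)$.

The induced permutation of coordinates is an isometry taking $E(w)$ to $E(\Theta w)$. It follows that $\tilde g_\theta=\tilde g_{\theta'}$ on vectors supported on coordinates attached to $S$.

Near $x$, the argument of $\tilde g$ in the definition of $g$ is always supported on coordinates attached to $S(x)$. Hence $g_\theta=g_{\theta'}$ near $x$.

By (12), only the terms $b_{u(x)}$ and $b_{u(x)^+}$ can matter near $x$. The two keys agree on whether $u(x)$ is a successor, and on which vertex is $u(x)^+$. For either possible $v$, apply the symmetry above with $S$ the set of prefixes of $v$. It shows that $g_v$, and hence $b_v$, is the same for both keys. ∎

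**Theorem 2.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Fix $n$, $\alpha$ and $\kappa\ge\kappa_0$, and let $h$ be sufficiently large in terms of them. Then there are a dimension $d$, a polyhedral mapping $F:\mathbb R^d\rightrightarrows\mathbb R$, and a finite family of smooth functions $f$ with $(n,\alpha)$-PBAs, such that:*

(a) *all members satisfy (i)–(iv) with the same $\Omega,x_0,y_0,L,M$ and with the given $h,\kappa$;*

(b) *for every randomized method there is a member for which, with probability at least $9/10$, each of the first $\lfloor h\exp(-C\sqrt{\ln h}/\kappa)\rfloor$ query points satisfies*

$$\operatorname{dist}(0,f(x)+F(x))>\|y_0\|/2 .$$

*This remains true if each query also returns all derivatives of $f$.*

Here *polyhedral* means that the graph is a finite union of convex polyhedra.

*Proof.* Put $\kappa_0=66C_1$ and

$$H=\frac{h}{(\ln h)^{(n+2)/\alpha}},\qquad k=\lceil4\log_2H\rceil,\qquad G=\lceil528C_1\sqrt k/\kappa\rceil,$$

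$$W=64kDH^4,\qquad Q=\lceil11HW\rceil .$$

For large $h$ we have $G\le k$. Moreover, $3C_1\Lambda\le\kappa$. Let $\Omega$ be the open ball of radius $H^2$ about $0$, and define

$$f=H-\Phi_\theta,\qquad F(x)=\begin{cases}[0,\infty),&x\in\mathscr T,\\ \varnothing,&x\notin\mathscr T,\end{cases}\qquad x_0=0,\quad y_0=H,\quad M=3 .$$

*The assumptions.* Conditions (i) and (iv) are immediate. For (iii), note that $(f+F)^{-1}(y)=\{x\in\mathscr T\cap\Omega:f(x)\le y\}$. Let $x\in\mathscr T\cap\mathbb B_{51H}(0)$ satisfy $f(x)\le y_1$, and let $0\le y_1-y_2\le6H$. Since $\sqrt D\ge H^2$, the path of Lemma 7(c) is longer than $18H$. It reaches $\{f\le y_2\}$ within length $3(y_1-y_2)$, without leaving $\Omega$. This proves (iii), the case $y_2\ge y_1$ being trivial.

For (ii), fix a smooth function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Use the truncated Taylor model$$A(u,v)=f(u)+\zeta(\|v-u\|^2)\sum_{j=1}^n\frac1{j!}\nabla^jf(u)[v-u]^j .$$

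By Lemma 7(a), the derivatives of $f$ of orders $1,\dots,n+1$ are bounded by some $B=O(k^{(n+1)/2})$. The implied constants here depend only on $n,\alpha,\kappa$.

The error of $A$ is at most $B\|v-u\|^{n+1}$ when $\|v-u\|\le1$, and is $O(B\|v-u\|)$ otherwise. Also, $\nabla_vA$ is $O(B)$ in norm and $O(B)$-Lipschitz in $u$. Both parts of Definition 2 therefore hold with $L=O(k^{(n+1)/2})$. For large $h$ this gives $3H(3L)^{1/\alpha}\le h$. Increase $L$ to obtain equality, which proves (a).

*The lower bound.* Choose the values $\theta(w)$ independently and uniformly, and fix the random seed of the method. Strengthen a query at $x$ so that it reports which vertices of $S(x)$ are keyed. Let it also disclose $\theta(u(x))$ when this is defined. By Lemma 8, these data determine all derivatives of $f$ at $x$, and hence $A(x,\cdot)$.

Call a query *lucky* if $S(x)$ contains a keyed vertex whose parent's key was not disclosed by an earlier query. Consider the first $N\le H$ queries. Conditional on a history with no lucky query, each undisclosed key is uniform on the labels not yet excluded. At most $NW$ labels have been excluded, and the next query tests at most $W$ vertices. The probability of any lucky query is therefore at most

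$$\frac{NW}{Q-NW}\le\frac1{10}.$$

Suppose that no query is lucky. A query point outside $\mathscr T$ has infinite residual. If the $j$-th query point $x$ lies on the edge from $w$ to a child, then all prefixes of $w$ belong to $S(x)$. The keyed ones have distinct parents, and at most $j-1$ keys have been disclosed. Thus $i(w)\le j-1$. By (7) and Lemma 7(b),

$$\Phi_\theta(x)\le2^G(j-1)+1\le2^Gj .$$

The residual consequently exceeds $H/2$ whenever $j<2^{-G-1}H$. Averaging over the seed gives one key for which this conclusion holds with probability at least $9/10$.

Finally, $k\le6\ln h$ for large $h$, and $\ln(h/H)=O(\ln\ln h)$. Hence $2^{-G-1}H>h\exp(-C\sqrt{\ln h}/\kappa)$ for large $h$, with $C=1000C_1$. ∎

**Corollary 1.** *After enlarging $\kappa_0$ and $C$, the lower bound also holds for a single nonsmooth Lipschitz equation, that is, with $Y=\mathbb R$ and $F=\{0\}$.*

*Proof.* Let $\ell$ be the common Lipschitz constant in Theorem 2. On the open ball of radius $H^2/2$ in $\mathbb R^d\times\mathbb R$, define

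$$\hat f(x,s)=f(x)+(\ell+1)\operatorname{dist}(x,\mathscr T)+|s| .$$

The last two terms are known. Adding them to $A$ gives a PBA of $\hat f$ with the same constant, and it carries no further information. The function $\hat f$ is $(2\ell+2)$-Lipschitz.

We can increase $\hat f$ at unit rate by increasing $|s|$. We can decrease it at rate at least $1/3$ by moving $x$ to a nearest point $x'\in\mathscr T$ and then using Lemma 7(c). Since $\|x'\|\le2\|x\|$, condition (iii) holds with $M=3$. Thus $h$ is unchanged and $\kappa$ is replaced by $2\kappa+6$.

If $|\hat f(x,s)|\le H/2$, then $f(x')\le H/2$. A method that halves the residual of $\hat f$ therefore halves the residual in Theorem 2 with one more query. ∎

Let $N(h,\kappa)$ be the least number of queries that suffices to halve the residual with probability at least $1/2$, for all problems satisfying (i)–(iv) in Hilbert spaces of arbitrary dimension. Theorems 1 and 2 give the following.

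**Corollary 2.** *For every $n\ge1$, $0<\alpha\le1$ and $\kappa\ge\kappa_0$,*

$$\frac c\kappa\le\liminf_{h\to\infty}\frac{\ln\big(h/N(h,\kappa)\big)}{\sqrt{\ln h}}\le\limsup_{h\to\infty}\frac{\ln\big(h/N(h,\kappa)\big)}{\sqrt{\ln h}}\le\frac C\kappa .$$

## 6. Concluding Remarks

Under (i)–(iv), and for $\kappa\ge\kappa_0$, we have determined the dimension-independent query complexity of (1) up to an absolute constant in the exponent. The order $n$ governs the final rate (6), but it does not affect the bounds of Corollary 2.

The results are asymptotic. We make no claim of a practical gain with the present constants, and the dimension in Theorem 2 grows rapidly with $h$. The lower bound uses either a nonconvex $F$ or a nonsmooth $f$. We have not shown that (5) is optimal for smooth equations with $F=\{0\}$, or for variational inequalities over convex sets.
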